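# The Limits of Agent-Directed Evolution: Finitely Many Heritable Types and a Shared Evaluator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a system that directs its own evolution stay ahead of natural selection? Lo and Zhao (2026) show that it can when learning and search are assumed to point toward the optimum. We remove that assumption and ask what the best mechanism can achieve. A large population of non-interacting individuals has $k$ heritable types and follows an arbitrary time-invariant rule of search and inheritance. It shares an evaluator that runs $s$ fresh trials per generation, with bias at most $b$. For $s\le k$ and horizons $T\ge Cs^2k$, the minimax cumulative growth regret is $\log k+T(b^2+1/s)/k^2$, up to a factor of order $\log k$ in either direction. The lower bound holds for any number of variants, and the upper bound comes from a mechanism that passes on nothing it learns. With an unbiased evaluator, inherited learning holds regret to order $(\log k)/s$ for about $k/\sqrt{s\log k}$ generations. By generation $s^2k^{1+\gamma}$, for fixed $\gamma>0$ and large $k$, every mechanism has lost order $\log k$ in the worst case. Under finite heredity, learning postpones the Darwinian seed penalty but cannot remove it.

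## 1 Introduction

In November 2026, Lo and Zhao proposed a model in which the speed of self-improving artificial intelligence (AI) can be compared with that of natural selection. After an environmental change, a population loses growth until its behavior matches the new optimum. A Darwinian population waits for a well-adapted lineage to spread, and pays a *seed penalty* when that lineage is rare. A Lamarckian population inherits what it learns and avoids the penalty. An agent-directed population also keeps the best of several variants. If learning is effective enough, each mechanism is faster than the one before it at every sufficiently demanding target.

In that model, the optimum is built into all three mechanisms. One lineage already has it, and every learning step and every variant moves toward it. A real system must instead consult a noisy and possibly biased evaluator, and it can transmit only a finite description of itself. How small can its loss become? Does inherited learning keep its lead? Could recursive self-improvement (RSI), in which a system rewrites its own rules of search and learning, do much better?

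We study these questions in the same growth framework, with the optimum unknown. Everything that an individual inherits is summarized by one of $k$ *types*. In each generation, the population sees a common benchmark of $s$ simulated trials, whose success probability differs from the true one by at most $b$. Individuals may use their type and the benchmark in any time-invariant way to act and to choose the types of their offspring.

The first set of results gives two constructions. In one, each type is a fixed menu of variants. The evaluator chooses within menus, and natural selection chooses among them. Although the chosen variant is never inherited, regret over $T$ generations is at most $\log k+CT(b^2+(\log k)/s)/k^2$ (Theorem 1). In the other, which requires an unbiased evaluator, learning is inherited. It reduces the term $\log k$ to order $(\log k)/s$ over a limited horizon (Proposition 2).

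The second set, our main contribution, consists of lower bounds for every mechanism in the model. Even with an unbiased evaluator, there is an environment in which long-run regret per generation is at least $c/\big(sk(s+k\log k)\big)$ (Theorem 2). In addition, worst-case cumulative regret is at least $c\log(T/(s^2k))$ once $T\ge Cs^2k$ (Theorem 3).

The third set compares these bounds (Theorem 4). For $s\le k$ and $T\ge Cs^2k$, inheriting acquired information improves worst-case regret by at most a factor of order $\log^2k$. Over a specified range of demanding targets, it improves adaptation time by at most a constant factor.

Section 2 discusses earlier work, and Section 3 sets out the framework. Sections 4 and 5 give the constructions and the lower bounds, and Section 6 compares them. Section 7 turns to AI safety, and Section 8 concludes. All proofs are in the Appendix.

## 2 Related Literature

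Four lines of research bear on our results.

**Growth, Information, and Inheritance.** We use the model of Brennan and Lo (2011) and the growth regret of Lo and Zhao (2026). Their connection with relative entropy goes back to Kelly (1956). Rivoire and Leibler (2011) study populations that receive environmental cues, and distinguish shared from private cues. Rivoire and Leibler (2014) compare plasticity with Lamarckian inheritance by optimizing a linear Gaussian model with known environmental statistics. Our bounds concern an unknown environment and cover all inheritance rules on $k$ types.

**Learning without Inheritance.** Learning can help evolution without being inherited (Hinton and Nowlan, 1987). Benito, Lutzeyer, and Doerr (2026) prove that such Baldwinian evolution outperforms Lamarckian evolution for a particular algorithm and benchmark. We compare a Baldwinian mechanism with every mechanism that has the same resources.

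**Estimation with Finite Memory.** The closest lower bound is that of Leighton and Rivest (1986): a $k$-state machine estimating the bias of a coin has worst-case squared error of order at least $1/k$. Deterministic machines attain this order (Berg, Ordentlich, and Shayevitz, 2021). The bound is false for populations, whose type shares form a continuous memory that selection updates nonlinearly. Redundancy bounds in the style of Rissanen (1984) do not supply a replacement, because with unlimited memory and an unbiased evaluator, cumulative regret is only $O((\log T)/s)$. We know of no earlier lower bound that captures the combined effect of finite heredity, selection, and an informative evaluator.

**Coding and Approximation.** Our menus are the modulo quantizers of coding with side information (Wyner and Ziv, 1976; Mayekar et al., 2020), with natural selection as the encoder. Lemma A.1 adapts the spanning-tree argument of Leighton and Rivest. Lemma A.3 applies an inequality of Borwein and Erdélyi (1996) in the manner of Spijker's (1991) arc-length lemma. Lemma A.4 uses a stopping game of the kind introduced by Dynkin (1969), with a discrete version of the Lewy–Stampacchia estimate for obstacle problems.

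## 3 The Framework

### 3.1 Environment, evaluator, and inheritance

The environmental states $X_1,X_2,\ldots\in\{0,1\}$ are independent, with $\Pr(X_t=1)=p$. An individual whose action equals $X_t$ leaves $m$ offspring, and the others leave none. If a fraction $f$ of the population takes action 1, the expected log growth lost in that generation is

$$\mathcal R_p(f)=p\log\frac pf+(1-p)\log\frac{1-p}{1-f}.$$

Before acting, everyone observes the *benchmark* $Y_t$, the fraction of ones in $s$ fresh trials with success probability $\tilde p$. A pair $(p,\tilde p)$ is *admissible* if both numbers lie in $\mathcal I=[1/4,3/4]$ and $|p-\tilde p|\le b$, where $0\le b\le1/4$. We take $s\ge1$ to be finite unless we say otherwise. The case $s=\infty$ means $Y_t=\tilde p$.

Individuals may also share independent draws $U_t$ from any fixed law. The sequences $X$, $Y$, and $U$ are independent of each other. Write $W_t=(Y_t,U_t)$.

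**Definition 1 (Mechanism).** A mechanism with $k\ge2$ types consists of a row vector $q_0$ of initial shares and, for each signal $w$, nonnegative $k\times k$ matrices $A_w(0)$ and $A_w(1)$ whose sum is stochastic. Entry $(i,j)$ of $A_w(x)$ is the probability that an individual of type $i$ who sees $w$ takes action $x$ and assigns type $j$ to its offspring.

As in Lo and Zhao, the population is large enough for fractions to equal probabilities. Its average behavior and type shares are therefore

$$\bar f_t=q_{t-1}A_{W_t}(1)\mathbf 1,\qquad q_t=\frac{q_{t-1}A_{W_t}(X_t)}{q_{t-1}A_{W_t}(X_t)\mathbf 1}.$$

This definition covers mutation, inherited learning, and the evaluation of any number of variants on the benchmark. It covers learning from real outcomes, since a parent's action equals the realized state. It also covers RSI with finite descriptions, since a type may encode a learning rate, a search procedure, or a program that rewrites both.

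Three restrictions matter. Any clock must be stored in the type. Individuals do not observe the composition of the population. Finally, the benchmark is shared: if each individual could copy its own private, unbiased trial, then $\bar f_t$ would equal $p$ at once.

### 3.2 Measures of adaptation

**Definition 2 (Cumulative regret and adaptation time).** Cumulative regret is $\mathcal C_T=\sum_{t=1}^T\mathbb E\,\mathcal R_p(\bar f_t)$, taken to be infinite if extinction by generation $T$ has positive probability. The minimax regret $\mathcal C_T^*$ is the infimum over mechanisms of the supremum of $\mathcal C_T$ over admissible pairs. The adaptation time $\tau(\varepsilon)$ of a mechanism is the least $T_0\ge1$ such that $\mathcal C_T\le\varepsilon T$ for all $T\ge T_0$ and all admissible pairs.

Unlike the first-passage time of Lo and Zhao, $\tau(\varepsilon)$ requires average regret to stay below the target. A mechanism may be tailored to $k,s,b,T$, and $\varepsilon$, but not to $(p,\tilde p)$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

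Let $P$ be the true law of $(W_t,X_t)_{t\ge1}$. We compare it with the law $Q_\pi$ of a *line of descent without selection*. This line starts from a type drawn from $\pi$, receives the signals $W_t$, and follows Definition 1, with its own action recorded as $X_t$. The law $Q_\pi$ depends on $\tilde p$ but not on $p$. Its types form a Markov chain with transition matrix $M=\mathbb E[A_W(0)+A_W(1)]$. Let $D$ denote relative entropy, and $D_L$ the relative entropy between laws of $(W_t,X_t)_{t\le L}$.

**Proposition 1 (Regret and lines of descent).** *We have $\mathcal C_T=D_T(P\|Q_{q_0})$. If $\mathcal C_t<\infty$ and $\pi_t=\mathbb E_P\,q_t$, then*

$$D_L(P\|Q_{\pi_t})\le\mathcal C_{t+L}-\mathcal C_t,\qquad D(\pi_t\|q_0M^t)\le\mathcal C_t .$$

These standard relations say that a population has low regret only if a line of descent drawn from it can imitate the environment without further help from selection.

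## 4 Two Uses of an Evaluator

### 4.1 Search without inheritance

Our first mechanism leaves coarse decisions to the evaluator and fine decisions to natural selection.

> **Mechanism S: selection among menus**
>
> *Start.* The $k$ types have equal shares.
>
> *Search.* Type $i$ generates the $n$ variants $x_{i,j}=\frac14+\frac{(j-1)k+i-1/2}{2kn}$, for $j=1,\ldots,n$.
>
> *Evaluation.* Each individual takes action 1 with the probability given by its variant closest to $Y_t$.
>
> *Inheritance.* Offspring keep the parent's type. The chosen variant is discarded.
>
> *Selection.* Individuals whose action equals $X_t$ reproduce.

With $n=1$, the evaluator plays no part, and Mechanism S is Darwinian evolution among $k$ fixed behaviors. Define

$$\delta=\min\Big\{1,\ b^2+\frac{\log k}{s}\Big\}.$$

**Theorem 1 (Regret under selection among menus).** *Let $1\le s\le\infty$ and $\delta>0$. Under Mechanism S, for every $T$ and every admissible pair:*

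*(i) if $n=1$, then $\mathcal C_T\le\log k+CT/k^2$;*

*(ii) if $n=\max\{1,\lfloor1/(24\sqrt\delta)\rfloor\}$, then $\mathcal C_T\le\log k+C\delta T/k^2$.*

The term $\log k$ is the seed penalty, measured in lost growth: the best type starts with share $1/k$. Part (ii) shows that the gains from evaluation and selection multiply. The evaluator locates the optimum to within about $\sqrt\delta$, and selection refines this by a further factor of $k$.

### 4.2 Inherited learning

The types can instead store a running estimate together with a heritable learning rate that declines over time.

**Proposition 2 (The early advantage of learning).** *If $b=0$ and $T\le k/\sqrt{s\log k}$, then $\mathcal C_T^*\le C(\log k)/s$.*

Over this horizon, the conclusion of Lo and Zhao survives without knowledge of the optimum. Given a large benchmark, inherited learning all but eliminates the seed penalty.

## 5 Limits on Every Mechanism

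### 5.1 The permanent loss

**Theorem 2 (A floor on growth regret).** *For every mechanism with $k$ types:*

*(i) there are an environment $p=\tilde p\in\mathcal I$ and an integer $L_0\le Csk(s+k\log k)$ such that $\mathcal C_T\ge c\lfloor T/L_0\rfloor$ for all $T$;*

*(ii) if $b>0$ and $1\le s\le\infty$, there are an admissible pair and an integer $L_0\le Ck^2/b^2$ for which the same bound holds.*

Part (ii) follows from a short counting argument. When $\tilde p$ is held fixed, each type can imitate at most one of several well-separated environments.

Part (i) is harder, because the benchmark now reveals the environment and one type can serve many values of $p$. The proof sets two requirements against each other. Over short stretches, a good line of descent must ignore noise in the benchmark, since the true states are independent of that noise. Over long stretches, we show that for most $p$ its actions must follow small changes in the benchmark's mean. Only a shift in the distribution of types could reconcile the two, and $k$ types cannot respond finely enough.

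### 5.2 The return of the seed penalty

**Theorem 3 (The seed penalty can only be postponed).** *If $T\ge Cs^2k$, then every mechanism with $k$ types has an environment $p=\tilde p\in\mathcal I$ in which*

$$\mathcal C_T\ge c\log\frac{T}{s^2k}.$$

The coefficient of the logarithm does not decline with $s$. A population with low regret must eventually concentrate on different types in environments that its inheritance rule cannot tell apart. Selection has to supply this concentration, and the cost is lost growth.

When $s=k^{o(1)}$, Proposition 2 and Theorem 3 place the change at $T=k^{1+o(1)}$. For fixed $\gamma>0$ and large $k$, minimax regret with $b=0$ is $O((\log k)/s)$ at $T=k^{1-\gamma}$. At $T=k^{1+\gamma}$, it is at least $c\gamma\log k$.

## 6 Comparing the Mechanisms

**Theorem 4 (Near-optimality of search without inheritance).**

*(i) If $s\le k$ and $T\ge Cs^2k$, then*

$$c\Big[\log\frac T{s^2k}+\frac T{k^2}\Big(b^2+\frac1{s\log k}\Big)\Big]\le\mathcal C_T^*\le\log k+C\,\frac T{k^2}\Big(b^2+\frac{\log k}s\Big),$$

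*and Mechanism S satisfies the upper bound.*

*(ii) Fix $\gamma\in(0,1)$, let $k$ be sufficiently large in terms of $\gamma$, and suppose that $C\delta/k^2\le\varepsilon\le1/(s^2k^{1+\gamma})$. Every mechanism has*

$$\tau(\varepsilon)\ge c\gamma\,\frac{\log k}{\varepsilon},$$

*while Mechanism S has $\tau(\varepsilon)\le\lceil2(\log k)/\varepsilon\rceil$. If also $\varepsilon\ge C/k^2$, this upper bound holds with $n=1$.*

Part (i) determines the value of the three resources: heredity, benchmark size, and benchmark accuracy. The condition $s\le k$ says roughly that a type is large enough to record one benchmark score.

Part (ii) shows how far the ranking of Lo and Zhao can be carried. Suppose, for example, that $s=k^{1/4}$ and $\varepsilon=k^{-7/4}$. An agent then sees $k^{1/4}$ trials for each real outcome and may generate any number of variants. It still cannot adapt more than a constant factor faster than a Darwinian population that never consults the evaluator.

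This does not contradict their theorems, which assume real-valued inheritance and steps aimed at the optimum. It shows that the ranking can shrink to a constant factor once those two assumptions are removed.

## 7 Implications for AI Safety

Lo and Zhao find that natural selection eventually repairs a misspecified evaluator, provided that one lineage already has exactly the right behavior. Their noiseless evaluator corresponds to $s=\infty$. Without that lineage, Theorems 1 and 2(ii) show that the best worst-case long-run regret per generation is $\Theta(b^2/k^2)$. Selection can divide the damage from the evaluator's error by $k^2$, and no self-modification within the model improves this order.

Mechanism S also gives a reason to limit search even when search is free. With $s=\infty$ and $n$ variants, every type acts within $1/(2n)$ of $\tilde p$. As $n$ grows, the types become indistinguishable to selection, and regret per generation approaches the uncorrected value $\mathcal R_p(\tilde p)$. Taking $n$ of order $1/b$ leaves to selection the distinctions that the evaluator cannot be trusted to make.

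## 8 Conclusion

With finitely many types and a shared evaluator, inherited learning is valuable early in adaptation. At long horizons, and for $s\le k$, its advantage over search without inheritance is at most polylogarithmic in $k$.

Some questions remain open. Our upper and lower bounds on the noise term differ by a factor of order $\log^2k$ when $s\le k$, and by more when $s$ is much larger than $k\log k$. Theorems 2(i) and 3 also rely on a time-invariant rule, and we do not know how much a free external clock would help.

## Appendix: Lemmas and Proofs

### A.1 Lemmas

In this subsection, $s<\infty$ and $\tilde p=p$. We write $P_p$, $Q_{\pi,p}$, and $M_p$ to display the parameter. When the initial type is $i$, we write $Q_{i,p}$ and $\mathbb E_{i,p}$. The norm $\|\cdot\|$ is the maximum norm for column vectors and the maximum absolute row sum for matrices.

Let $\bar A_y(x)$ be the average of $A_{(y/s,U)}(x)$ over $U$. Then $M_p=M_p(0)+M_p(1)$, where

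$$M_p(x)=\sum_{y=0}^s\binom sy p^y(1-p)^{s-y}\bar A_y(x).\tag{A.1}$$

For an integer $L\ge2$, define

$$H_p^L=\big(I+(L-1)(I-M_p)\big)^{-1}=\frac1L\sum_{t\ge0}\Big(1-\frac1L\Big)^tM_p^t .$$

**Lemma A.1 (Types respond slowly without selection).** $\int_{\mathcal I}\|\partial_pH_p^L\|\,dp\le2\sqrt{sk}$.

*Proof.* Give each edge $i\to j$, $i\ne j$, the weight $(L-1)(M_p)_{ij}$. Choose a rooted spanning forest, with edges directed toward the roots, with probability proportional to the product of its edge weights. The matrix-forest theorem (Chaiken, 1982; Chebotarev and Shamis, 1997) states that $(H_p^L)_{ij}$ is the probability that $j$ is the root of the tree containing $i$.

By (A.1) and $1=(p+(1-p))^s$, each forest weight is a nonnegative combination of the terms $p^y(1-p)^{sk-y}$, $0\le y\le sk$. Let $a(y)$ be the coefficient of this term in the total weight, and put $\theta=\log(p/(1-p))$. Each row of $H_p^L$ is then the image of the same law $\nu_\theta(y)\propto a(y)e^{\theta y}$ under a stochastic kernel that does not depend on $p$. Hence

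$$\|\partial_\theta H_p^L\|\le\sum_y|\partial_\theta\nu_\theta(y)|\le\sqrt{\operatorname{Var}_\theta y}.$$

Since $\operatorname{Var}_\theta y=\partial_\theta\mathbb E_\theta y$, the variance integrates to at most $sk$. The range of $\theta$ has length $2\log3$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Blocks.** Let $K$ be a sufficiently large integer, and let $\ell\ge K^6sk$ be an integer. All $O(\cdot)$ constants are absolute, and $o(1)$ refers to $K\to\infty$, uniformly in everything else. Set

$$B=K^6s,\qquad L=\ell B,\qquad\beta=1-\frac1B,\qquad\sigma=\frac1{K^2\sqrt s},\qquad h=\frac1{7\sqrt{s\ell}}.$$

These choices give

$$\sigma^2B=K^2,\qquad\ell^{-1/2}\le\sigma,\qquad h\sqrt{sk}\le\sigma/K.\tag{A.2}$$

Cut time into blocks by ending a block after each generation with probability $1/\ell$, independently of everything else. Under $Q_{\pi,p}$, let $Z_r$ be the type after $r$ blocks and $\mathcal F_r$ the history up to that point. The chain $Z_r$ has transition matrix $G_p=M_p(\ell I-(\ell-1)M_p)^{-1}$. Direct calculation shows that its normalized resolvent is the stochastic matrix

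$$R_p=\frac1B(I-\beta G_p)^{-1}=\frac{\ell-1}{L-1}I+\frac{L-\ell}{L-1}H_p^L.\tag{A.3}$$

For $p\le p'\le p+h$ in $\mathcal I$, put

$$\psi_r=\sin\Big(\ell^{-1/2}\sum_{t\in\text{block }r}(p'-X_t)\Big),\qquad\mu(p,p')=\mathbb E_{P_p}\psi_1 .$$

We say that $\psi_r$ is *centered at* $p'$. Let $\Lambda_r$ be the likelihood ratio of the benchmarks in block $r$ under $p'$ relative to $p$. The laws $Q_{i,p}$ and $Q_{i,p'}$ differ only through the benchmarks. Thus, for every bounded function $\xi$ of the first block and $Z_1$,

$$\mathbb E_{i,p'}\,\xi=\mathbb E_{i,p}[\Lambda_1\xi].\tag{A.4}$$

Let $E(p,p')$ be the event that the first $10B$ blocks end within $20L$ generations and

$$\Big|\sum_{u\le r}\Lambda_u\psi_u-r\mu(p,p')\Big|\le\sigma B\quad\text{for all }r\le10B.$$

Call $\pi$ *accurate at* $p$ if $D_{20L}(P_p\|Q_{\pi,p})\le K^{-4}$.

**Lemma A.2 (Block statistics).**

*(a) $\mathbb E\Lambda_1^2\le2$ under $P_p$ and under every $Q_{i,p}$.*

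*(b) $|\mu(p,p)|\le\sigma$, and $\mu(p,p')\ge\big(\frac{K^2}{28}\cdot\frac{p'-p}{h}-1\big)\sigma$.*

*(c) If $\pi$ is accurate at $p$, then $Q_{\pi,p}(E(p,p'))\ge1-O(K^{-2})$.*

*Proof.* (a) Given that the block has length $j$, the second moment is $x^j$, where

$$x=\Big(1+\frac{(p'-p)^2}{p(1-p)}\Big)^s\le e^{6sh^2}\le1+\frac1{4\ell}.$$

Averaging over $j$ gives $x/(1-(\ell-1)(x-1))\le2$.

(b) Let $\phi=\mathbb E_{P_p}e^{\mathrm i(p'-X_1)/\sqrt\ell}$. Summing over the block length gives

$$\mu(p,p')=\operatorname{Im}\frac{\phi}{\ell-(\ell-1)\phi}=\frac{\ell\operatorname{Im}\phi}{|1+(\ell-1)(1-\phi)|^2}.$$

By Taylor's theorem, $|\ell\operatorname{Im}\phi-(p'-p)\sqrt\ell|\le\ell^{-1/2}\le\sigma$ and $\ell|1-\phi|\le h\sqrt\ell+1/2\le1$. Since $\operatorname{Re}(1-\phi)\ge0$, the denominator lies in $[1,4]$. Now use $h\sqrt\ell=K^2\sigma/7$.

(c) Under $P_p$, benchmarks and states are independent, and $\Lambda_r$ has mean one given the block length. The products $\Lambda_r\psi_r$ are therefore independent, with mean $\mu(p,p')$ and variance at most 2. Apply Kolmogorov's inequality to their sums and Chebyshev's inequality to the number of blocks. The probability that $E(p,p')$ fails under $P_p$ is at most $20/(\sigma^2B)+1/(5B)$. The event depends only on the first $20L$ generations and the independent cuts, so Pinsker's inequality transfers this bound to $Q_{\pi,p}$ at a cost of at most $K^{-2}$. ∎

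The next lemma concerns a statistic that is close to 1 when the actions of a line keep pace with $p$. Let

$$\zeta=\frac1{K\sigma B},\qquad\omega_r=\frac{1+\mathrm i\zeta\psi_r}{\sqrt{1+\zeta^2}}.$$

Then $|\omega_r|\le1$, $|\omega_r-e^{\mathrm i\zeta\psi_r}|\le\zeta^2$, and $B\zeta^2=K^{-4}$. Let $N$ be independent of everything else, with $\Pr(N=j)=\beta^j/B$ for $j\ge0$. With $\psi_r$ centered at $p$, define

$$F_p(i)=\mathbb E_{i,p}\prod_{r=1}^N\omega_r,\qquad\text{so that}\qquad F_p(i)=\frac1B+\beta\,\mathbb E_{i,p}[\omega_1F_p(Z_1)].\tag{A.5}$$

**Lemma A.3 (Slow variation, simultaneously for all types).** *There is a smooth function $p\mapsto\hat F_p$ on $\mathcal I$ with*

$$\|\hat F_p-F_p\|=O(1/\ell),\qquad\int_{\mathcal I}\|\partial_p\hat F_p\|\,dp=O\big(k\sqrt{s\log\ell}\big).$$

*Proof.* For $a\in\{-1,0,1\}$ and $p\in[0,1]$, define

$$M^{(a)}=\sum_xe^{\mathrm ia(p-x)/\sqrt\ell}M_p(x),\qquad G^{(a)}=(\ell I-(\ell-1)M^{(a)})^{-1}M^{(a)},$$

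$$\Omega=\frac{G^{(0)}+\frac\zeta2(G^{(1)}-G^{(-1)})}{\sqrt{1+\zeta^2}}.$$

Then $\Omega_{ij}=\mathbb E_{i,p}[\omega_1;Z_1=j]$ and $F_p=(BI-(B-1)\Omega)^{-1}\mathbf 1$. The matrices $M^{(a)}$ and $\Omega$ have norm at most 1. Hence so do all the inverses displayed here.

*Approximation.* Substitute $p=\sin^2\theta$, so that $M^{(a)}$ is entire and periodic in $\theta$. Put $y=\sqrt{(\log\ell)/s}$. For $|\operatorname{Im}\theta|\le y$,

$$|p|+|1-p|\le\cosh2y\le\min\{e^{2y^2},\,e^2\sqrt\ell\},$$

where the second bound uses $2y\le2+\frac12\log\ell$. By (A.1), $\|M^{(a)}\|=O(e^{2sy^2})=O(\ell^2)$ on this strip. The Fourier coefficient of $M^{(a)}$ at frequency $j$ therefore has norm $O(\ell^2e^{-|j|y})$.

Truncate the Fourier series at degree $d=\lceil10\sqrt{s\log\ell}\rceil$. For real $\theta$, this changes $M^{(a)}$ by $O(\ell^{-8}/y)=O(\ell^{-7})$. By the bounds on the inverses, all of them still exist, $\Omega$ changes by $O(\ell^{-6})$, and $F$ changes by $O(B\ell^{-6})=O(\ell^{-5})$. Call the resulting vector $\hat F$. It satisfies $\|\hat F\|\le2$ for all real $\theta$.

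*Variation.* With the truncated matrices, $\hat F$ and the three vectors $u_a=G^{(a)}\hat F$ uniquely solve

$$(\ell I-(\ell-1)M^{(a)})u_a=M^{(a)}\hat F,\qquad B\hat F-(B-1)\frac{u_0+\frac\zeta2(u_1-u_{-1})}{\sqrt{1+\zeta^2}}=\mathbf 1 .$$

These $4k$ linear equations have coefficients that are Laurent polynomials of degree at most $d$ in $z=e^{\mathrm i\theta}$. By Cramer's rule, the coordinates of $\hat F$ are ratios of polynomials of degree at most $J=8kd$. They have a *common* denominator, which has no zeros on the unit circle.

Borwein and Erdélyi (1996) prove an inequality that implies the following. If $f$ is a polynomial of degree at most $J$ divided by $\prod_{j=1}^J(z-\alpha_j)$, with all $|\alpha_j|\ne1$, then on the unit circle

$$|f'(z)|\le\sum_{j=1}^J\frac{\big|1-|\alpha_j|^2\big|}{|z-\alpha_j|^2}\ \max_{|z'|=1}|f(z')|.$$

Denominators of lower degree are covered by letting poles tend to infinity, each contributing the term 1. Every term in the sum integrates to $2\pi$ over the circle. Because the poles are common, the same sum bounds all $k$ coordinates at each point. Thus $\int_0^{2\pi}\|\partial_\theta\hat F\|\,d\theta\le4\pi J$. Restricting to $\theta\in[\pi/6,\pi/3]$ proves the lemma. ∎

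**Lemma A.4 (One type cannot serve two nearby environments).** *Suppose that $h/K\le p'-p\le h$ and $\|R_p-R_{p'}\|\le\sigma$. Then no type $i$ satisfies both $Q_{i,p}(E(p,p'))\ge0.99$ and $Q_{i,p'}(E(p',p'))\ge0.99$.*

*Proof.* Suppose that $i$ does. Center $\psi_r$ at $p'$, and write $\mu=\mu(p,p')$. Lemma A.2(b) gives $\mu\ge(K/28-1)\sigma$. Let

$$\Psi(j)=\mathbb E_{j,p'}\psi_1=\mathbb E_{j,p}[\Lambda_1\psi_1],\qquad S_r=\sum_{u=0}^{r-1}\Psi(Z_u).$$

The process $\sum_{u\le r}\Lambda_u\psi_u-S_r$ is a martingale under $Q_{i,p}$, and $\sum_{u\le r}\psi_u-S_r$ is a martingale under $Q_{i,p'}$. Their increments have variance at most 2. By Doob's inequality, each stays within $\sigma B$ of zero for $10B$ steps with probability $1-O(K^{-2})$. Together with Lemma A.2(b), this shows that each of the following bounds holds for all $r\le10B$ with probability at least $0.98$:

$$|S_r-r\mu|\le12\sigma B\ \text{ under }Q_{i,p},\qquad|S_r|\le12\sigma B\ \text{ under }Q_{i,p'}.\tag{A.6}$$

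The exceptional paths could dominate the expectation of $S_r$, so we first modify $\Psi$. Let $v$ be the fixed point of the contraction

$$v\mapsto\max\{-\mu,\ \min\{\mu,\ \Psi/B+\beta G_{p'}v\}\},$$

and set $\Phi=B(v-\beta G_{p'}v)$. Then $\Phi\le\Psi$ wherever $v>-\mu$, and $\Phi\ge\Psi$ wherever $v<\mu$. Also, $\Phi\ge0$ where $v=\mu$, and $\Phi\le0$ where $v=-\mu$. It follows that $\|\Phi\|\le1$. Since $v=R_{p'}\Phi$, the function $V=R_p\Phi$ satisfies $\|V-v\|\le\sigma$.

For every bounded stopping time $\vartheta$,

$$V(i)=\mathbb E_{i,p}\Big[\frac1B\sum_{r<\vartheta}\beta^r\Phi(Z_r)+\beta^\vartheta V(Z_\vartheta)\Big],$$

and the same identity holds for $v$ under $p'$.

Under $p'$, stop when $v(Z_r)=-\mu$, when (A.6) first fails, or at $r=10B$, whichever comes first. Before stopping, $\Phi\le\Psi$. The bound in (A.6) is overshot by at most $2\le\sigma B$, so summation by parts gives

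$$v(i)\le13\sigma+(0.02+e^{-10})\mu\le13\sigma+0.03\mu.$$

Under $p$, stop when $v(Z_r)=\mu$, when (A.6) first fails, or at $r=10B$. Now $\Phi\ge\Psi$ before stopping, so

$$V(i)\ge\mathbb E_{i,p}\big[\mu(1-\beta^\vartheta)+\beta^\vartheta v(Z_\vartheta)\big]-14\sigma\ge\mu-2(0.02+e^{-10})\mu-14\sigma .$$

Since $V(i)\le v(i)+\sigma$, we obtain $0.9\mu\le28\sigma$. This is false for large $K$. ∎

We will also use the following consequence of Markov's inequality. If two functions on $\mathcal I$ have total variations $V_1$ and $V_2$, then one of any $\lfloor1/(2h)\rfloor$ non-overlapping intervals of length $h$ in $\mathcal I$ carries variations $O(hV_1)$ and $O(hV_2)$, respectively. We call such an interval *quiet* for the two functions.

### A.2 Proofs

#### Proofs for Section 3

**Proof of Proposition 1.** Under $Q_{q_0}$, the vector $q_t$ is the conditional law of the current type given $(W_u,X_u)_{u\le t}$. Likewise, $\bar f_t$ is the conditional probability that $X_t=1$ given the past and $W_t$. The signals have the same conditional law under $P$ and $Q_{q_0}$, so the chain rule for relative entropy gives the identity.

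Under $P$, the future is independent of $q_t$. Applying the identity from generation $t$ onward gives $\mathcal C_{t+L}-\mathcal C_t=\mathbb E_PD_L(P\|Q_{q_t})$. Since $Q_\pi$ is linear in $\pi$, convexity gives the first inequality.

Finally, drawing a type from $q_t$ maps $P$ to $\pi_t$ and $Q_{q_0}$ to $q_0M^t$. The second inequality follows by data processing. ∎

#### Proofs for Section 4

For $f\in\mathcal I$, we have $\mathcal R_p(f)\le(f-p)^2/(f(1-f))\le6(f-p)^2$.

**Proof of Theorem 1.** Some variant $x=x_{i,j}$ lies within $1/(4kn)$ of $p$. Let $f_t$ be the variant used by type $i$ in generation $t$. Since $Q_{q_0}\ge Q_i/k$, Proposition 1 gives

$$\mathcal C_T\le\log k+6T\,\mathbb E(f_1-p)^2.$$

If $n=1$, then $f_1=x$. This proves (i). It also proves (ii) when the prescribed $n$ equals 1, since then $\sqrt\delta>1/48$.

If the prescribed $n$ is at least 2, then $b\le1/(24n)$ and $(\log k)/s\le1/(24n)^2$. Hence $|x-\tilde p|\le1/(6n)$. Variants in one menu are $1/(2n)$ apart, so $f_1\ne x$ requires $|Y_1-\tilde p|\ge1/(12n)$. By Hoeffding's inequality, this has probability at most $2e^{-s/(72n^2)}\le2k^{-8}$.

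Moreover, $|f_1-x|\le2|Y_1-x|$, and $\mathbb E(Y_1-x)^4=O(n^{-4}+s^{-2})=O(n^{-4})$. The Cauchy–Schwarz inequality gives $\mathbb E(f_1-x)^2=O(n^{-2}k^{-4})$. Thus $\mathbb E(f_1-p)^2=O(1/(kn)^2)=O(\delta/k^2)$. ∎

**Proof of Proposition 2.** For bounded $k$, it suffices to act on the projection of $Y_t$ onto $\mathcal I$, which has regret $O(T/s)$. For large $k$, let $J=\lceil\log_2T\rceil$. A type is a pair $(\lambda,f)$, where $\lambda\in\{1,\frac12,\ldots,2^{-J}\}$ and $f$ lies on a uniform grid in $[0,1]$ with spacing $\eta=O((\log k)/k)$. This fits within $k$ types.

Start everyone with $\lambda_1=1$ and the same $f_0$. In generation $t$, form $f_t$ by rounding $f_{t-1}+\lambda_t(Y_t-f_{t-1})$, without bias, to an adjacent grid point. Act on the projection of $f_t$ onto $\mathcal I$. Then halve $\lambda_t$ with probability $\lambda_t$, unless it equals $2^{-J}$. Rounding and halving use independent shared draws, so the population always consists of one type.

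Write $e_t=f_t-p$. Given the past, the mean of $e_t^2$ is at most $(1-\lambda_t)^2e_{t-1}^2+\lambda_t^2/(4s)+\eta^2/4$. The mean of $1/\lambda_{t+1}$ is at most $(1+\lambda_t)/\lambda_t$. The two variables are conditionally independent, so

$$\mathbb E\frac{e_t^2}{\lambda_{t+1}}\le\mathbb E\Big[\frac{e_{t-1}^2}{\lambda_t}-e_{t-1}^2+\frac{\lambda_t}{2s}+\frac{\eta^2}{2\lambda_t}\Big].$$

At most $J$ halvings occur, so $\sum_{t\le T+1}\mathbb E\lambda_t\le J+(T+1)2^{-J}\le J+2$. Also, $1/\lambda_t\le2T$. Summing over $t\le T+1$ gives

$$\sum_{t=1}^T\mathbb Ee_t^2\le\frac{J+2}{2s}+T(T+1)\eta^2=O\Big(\frac{\log k}s\Big).\qquad∎$$

#### Proofs for Section 5

Once $\mathcal C_t$ is infinite, the lower bounds are trivial. We therefore apply Proposition 1 only while it is finite.

**Proof of Theorem 2(i).** Fix a sufficiently large absolute constant $K$, and take $\ell=K^6\lceil sk+k^2\log k\rceil$. Choose an interval $[p,p']$ of length $h$ that is quiet for $H^L$ and $\hat F$. Lemmas A.1 and A.3, with (A.2) and (A.3), give

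$$\|R_p-R_{p'}\|\le\sigma,\qquad\|F_p-F_{p'}\|=O\Big(k\sqrt{\frac{\log\ell}{\ell}}\Big)=o(1).\tag{A.7}$$

We show that no distribution is accurate at $p$. Proposition 1 then gives $\mathcal C_{t+20L}\ge\mathcal C_t+K^{-4}$ for every $t$, which proves the claim with $L_0=20L$. Suppose, to the contrary, that $\pi$ is accurate at $p$, and write $Q=Q_{\pi,p}$.

*Step 1: the line stays among types where $F_{p'}$ is close to 1.* Center $\psi_u$ at $p$, and let $r\le B$. By the Markov property, $F_p(Z_r)$ is the conditional mean of $\prod_{u=r+1}^{r+N}\omega_u$ given $\mathcal F_r$. On $E(p,p)\cap\{N\le9B\}$, the corresponding sum of the $\psi_u$ has modulus at most $11\sigma B$. The product then differs from 1 by at most $11\zeta\sigma B+9B\zeta^2=O(1/K)$. Hence

$$|F_p(Z_r)-1|\le O(1/K)+2e^{-9}+2\,Q\big(E(p,p)^c\mid\mathcal F_r\big).$$

By Doob's inequality and Lemma A.2(c), the last term is at most $1/10$ for all $r$, with probability $1-o(1)$. With (A.7), this gives

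$$Q\big(|F_{p'}(Z_r)-1|\le\tfrac14\text{ for all }r\le B\big)=1-o(1).\tag{A.8}$$

*Step 2: a reward with a small resolvent.* From now on, center $\psi_r$ at $p'$. Fix a smooth function $\chi:\mathbb C\to\mathbb R$ equal to $\arg z$ on $|z-1|\le1/2$. Let $g(z)=\partial_\theta\chi(e^{\mathrm i\theta}z)|_{\theta=0}$. Then $g$ is bounded on the unit disc and equals 1 on $|z-1|\le1/4$.

Choose an absolute constant $C_0$ such that both functions $\chi_\pm(z)=\pm\chi(z)+C_0|z|^2$ are convex on the closed unit disc. Because $|z|^2$ is invariant under rotation, on that disc

$$\chi_\pm(\omega_1z)=\chi_\pm(z)\pm\zeta\psi_1g(z)+O(\zeta^2).$$

Define the bounded functions

$$u_\pm(i)=\chi_\pm(F_{p'}(i)),\qquad\Phi(i)=\mathbb E_{i,p'}\big[\psi_1\,g(F_{p'}(Z_1))\big].$$

Apply Jensen's inequality to (A.5) at $p'$, and use $\zeta^2\le1/B$. At every type,

$$u_\pm\le\beta G_{p'}u_\pm\pm\beta\zeta\Phi+O(1/B).$$

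Applying the stochastic matrix $R_{p'}$ yields $u_\pm/B\le\pm\beta\zeta R_{p'}\Phi+O(1/B)$. The two signs together show that $\|R_{p'}\Phi\|=O(1/(B\zeta))=O(K\sigma)$. By (A.7), the function $V=R_p\Phi$ also has norm $O(K\sigma)$.

*Step 3: the contradiction.* Write $g_r=g(F_{p'}(Z_r))$. We have $\Phi=V+(B-1)(V-G_pV)$. By (A.4) and optional stopping, every stopping time $\vartheta\le B$ satisfies

$$\Big|\mathbb E_Q\sum_{r=1}^{\vartheta}\Lambda_r\psi_rg_r\Big|=\Big|\mathbb E_Q\sum_{r=0}^{\vartheta-1}\Phi(Z_r)\Big|\le3B\|V\|=O(K\sigma B).\tag{A.9}$$

Let $\mu=\mu(p,p')$. Lemma A.2(b) gives $\mu\ge(K^2/28-1)\sigma$. Take $\vartheta$ to be the first $r\ge1$ at which $g_r\ne1$, or $\sum_{u\le r}\Lambda_u\psi_u<r\mu-\sigma B$, or $r=B$. By (A.8) and Lemma A.2(c), $Q(\vartheta=B)=1-o(1)$.

The first $\vartheta-1$ terms of the left-hand sum in (A.9) add up to at least $(\vartheta-1)\mu-\sigma B$. The last term is $O(\Lambda_\vartheta)$, and

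$$\mathbb E_Q\Lambda_\vartheta\le\Big(\mathbb E_Q\sum_{r\le B}\Lambda_r^2\Big)^{1/2}\le\sqrt{2B}\le\sigma B.$$

Thus (A.9) gives $(1-o(1))\mu=O(K\sigma)$. For large $K$, this contradicts the lower bound on $\mu$. ∎

**Proof of Theorem 2(ii).** Fix $\tilde p=1/2$ and $L_0=\lceil4k^2/b^2\rceil$. For $j=0,\ldots,k$, let $p_j=\frac12-b+2bj/k$. Let $E_j$ be the event that the mean of $X_1,\ldots,X_{L_0}$ differs from $p_j$ by less than $b/k$. These events are disjoint. By Chebyshev's inequality, $E_j$ has probability at least $15/16$ in environment $p_j$.

Suppose that in each environment $p_j$, some window of $L_0$ generations has regret at most $1/8$. Proposition 1 and Pinsker's inequality then give a distribution $\pi$ with $Q_\pi(E_j)>1/2$, and hence a type $i_j$ with $Q_{i_j}(E_j)>1/2$. The laws $Q_i$ do not depend on $j$, so the $k+1$ types $i_j$ must be distinct. This is impossible. In some environment $p_j$, therefore, every window of length $L_0$ has regret greater than $1/8$. ∎

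**Proof of Theorem 3.** Take $K=\lfloor(T/(s^2k))^{1/17}\rfloor$, which is large when $T\ge Cs^2k$. Take $\ell=K^6sk$, so that $L=K^{12}s^2k\le T/K^5$. It suffices to refute the supposition that $\mathcal C_T\le\frac12\log K$ for every $p=\tilde p\in\mathcal I$.

Let $T'=\lfloor T/2\rfloor$. Choose an interval $[p_0,p_0+h]$ that is quiet for $H^L$ and $H^{T'}$. By Lemma A.1, (A.2), and (A.3), both $R_p$ and $H_p^{T'}$ vary by at most $\sigma$ on it. For $j=1,\ldots,K$, let $p_j=p_0+jh/K$ and

$$\bar\pi_j=\frac1{T'}\sum_{t<T'}\mathbb E_{P_{p_j}}q_t,\qquad\nu_j=\frac1{T'}\sum_{t<T'}q_0M_{p_j}^t.$$

Proposition 1 and convexity give

$$D_{20L}(P_{p_j}\|Q_{\bar\pi_j,p_j})\le\frac{20L}{T'}\cdot\frac{\log K}2\le K^{-4},\qquad D(\bar\pi_j\|\nu_j)\le\frac{\log K}2.\tag{A.10}$$

In particular, $\bar\pi_j$ is accurate at $p_j$.

Let $\mathcal G_j$ be the set of types $i$ for which

$$Q_{i,p_j}\Big(\bigcap_{j'\ge j}E(p_j,p_{j'})\Big)\ge0.99 .$$

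By Lemma A.2(c), a union bound, and Markov's inequality, $\bar\pi_j(\mathcal G_j)=1-O(1/K)$. By Lemma A.4, the sets $\mathcal G_1,\ldots,\mathcal G_K$ are disjoint. Some $\mathcal G_j$ therefore has mass at most $1/K$ under the distribution $q_0H_{p_0}^{T'}$.

Since $(1-1/T')^t\ge1/e$ for $t<T'$, we have $\nu_j\le e\,q_0H_{p_j}^{T'}$ entrywise. Hence $\nu_j(\mathcal G_j)\le e(1/K+\sigma)\le2e/K$. Data processing now gives

$$D(\bar\pi_j\|\nu_j)\ge\bar\pi_j(\mathcal G_j)\log\frac1{\nu_j(\mathcal G_j)}-\log2\ge(1-o(1))\log K,$$

contradicting (A.10). ∎

#### Proofs for Section 6

**Proof of Theorem 4.** (i) The upper bound is Theorem 1(ii). For $s\le k$, Theorem 2 gives

$$\mathcal C_T^*\ge\frac{cT}{sk^2\log k}-C,\qquad\mathcal C_T^*\ge\frac{cTb^2}{k^2}-C.$$

Theorem 3 gives $\mathcal C_T^*\ge c\log(T/(s^2k))\ge c$. This last bound absorbs the additive constants, and averaging the three bounds proves the claim.

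(ii) By Theorem 1 and the lower limit on $\varepsilon$, Mechanism S has $\mathcal C_T\le\log k+\varepsilon T/2$. The same holds with $n=1$ when $\varepsilon\ge C/k^2$. This gives the upper bounds.

For the lower bound, let $c_1$ be the constant $c$ of Theorem 3, and put $T=\lceil c_1\gamma(\log k)/(3\varepsilon)\rceil$. For large $k$, we have $T\ge1/\varepsilon\ge s^2k^{1+\gamma}$. By Theorem 3, every mechanism has an environment in which $\mathcal C_T\ge c_1\gamma\log k>\varepsilon T$. Hence $\tau(\varepsilon)>T$. ∎

## References

Benito, I., J. F. Lutzeyer, and B. Doerr, 2026, A fresh look at Lamarckian evolution and the Baldwin effect, arXiv:2605.28703.

Berg, T., O. Ordentlich, and O. Shayevitz, 2021, Deterministic finite-memory bias estimation, *Conference on Learning Theory*; arXiv:2206.09390.

Borwein, P., and T. Erdélyi, 1996, Sharp extensions of Bernstein's inequality to rational spaces, *Mathematika* 43, 413–423.

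Brennan, T. J., and A. W. Lo, 2011, The origin of behavior, *Quarterly Journal of Finance* 1, 55–108.

Chaiken, S., 1982, A combinatorial proof of the all minors matrix tree theorem, *SIAM Journal on Algebraic and Discrete Methods* 3, 319–329.

Chebotarev, P., and E. Shamis, 1997, The matrix-forest theorem and measuring relations in small social groups, *Automation and Remote Control* 58, 1505–1514.

Dynkin, E. B., 1969, Game variant of a problem on optimal stopping, *Soviet Mathematics Doklady* 10, 270–274.

Hinton, G. E., and S. J. Nowlan, 1987, How learning can guide evolution, *Complex Systems* 1, 495–502.

Kelly, J. L., 1956, A new interpretation of information rate, *Bell System Technical Journal* 35, 917–926.

Leighton, F. T., and R. L. Rivest, 1986, Estimating a probability using finite memory, *IEEE Transactions on Information Theory* 32, 733–742.

Lo, A. W., and C. Zhao, 2026, Adapting the process of adaptation: Darwinian, Lamarckian, and agent-directed evolution in AI, arXiv:2611.07048.

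Mayekar, P., S. Jha, A. T. Suresh, and H. Tyagi, 2020, Wyner–Ziv estimators for distributed mean estimation with side information and optimization, arXiv:2011.12160.

Rissanen, J., 1984, Universal coding, information, prediction, and estimation, *IEEE Transactions on Information Theory* 30, 629–636.

Rivoire, O., and S. Leibler, 2011, The value of information for populations in varying environments, *Journal of Statistical Physics* 142, 1124–1166.

Rivoire, O., and S. Leibler, 2014, A model for the generation and transmission of variations in evolution, *Proceedings of the National Academy of Sciences* 111, E1940–E1949.

Spijker, M. N., 1991, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, *BIT* 31, 551–555.

Wyner, A. D., and J. Ziv, 1976, The rate-distortion function for source coding with side information at the decoder, *IEEE Transactions on Information Theory* 22, 1–10.
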